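# Exactly solvable excitation-inhibition Kuramoto model with heavy-tailed random synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact low-dimensional descriptions of oscillator populations usually require a coupling matrix of low rank. Here we solve a class of networks in which every synapse is an independent random variable. The synapses have symmetric Lorentzian tails, and the interaction is nonnegative (Type 1) and sinusoidal in the phase of the receiving oscillator. We prove that, for large networks and finite times, the phase distributions obey the equations of a uniformly coupled network with *complex* coupling constants. The proof needs either noise or a strictly positive interaction. For the noise-free excitation-inhibition Kuramoto model with pulses of finite width, Lorentzian frequencies and Ott-Antonsen initial states, two complex differential equations remain. With symmetric couplings they give a sharp bound on the relative synaptic variability, above which no coupling strength or frequency mismatch sustains a rhythm.

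---

Montbrió and Pazó [1] showed that the feedback between excitatory (E) and inhibitory (I) neurons is captured by a two-population Kuramoto model, the EI-KM, which they solved with the Ott-Antonsen (OA) ansatz [2]. In that model all synapses between two given populations are equal. Measured synaptic strengths are instead broadly distributed, with a heavy tail [3]. It is natural to ask whether the rhythm, and the exact solution, survive when each synapse is random.

Randomly coupled Kuramoto models [4] lead to mean-field theories whose unknowns are two-time functions [5,6]. Solvable versions have been obtained by lowering the rank of the matrix [7] or by imposing a spherical constraint [8]. Lorentzian weights can also be averaged by residues when all inputs of a neuron share one weight [9].

The closest work concerns matrices with independent Cauchy entries. Kuśmierz, Ogawa and Toyoizumi [10] reduced a discrete-time network to a scalar map, assuming self-averaging. Tönjes et al. [11] developed a mean-field theory of stationary activity in spiking networks. Kojima [12] noticed that the Cauchy mean-field equations of recurrent networks simplify when the kernel and the transfer function are nonnegative. Convergence theorems are available for light-tailed weights [13,14], while for heavy tails Touboul [15] presents the dynamical limit as a conjecture.

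In this Letter we use a property that separates the EI-KM from the classical Kuramoto model: its interaction function is nonnegative. We show that the random network then has closed time-dependent equations, and we prove that it converges to them, with no cutoff on the weights and no assumption of self-averaging.

***EI networks with random synapses:*** Consider two populations $\sigma\in\{E,I\}$ of $N$ oscillators each,

$$\dot\theta_i=\omega_i+\xi_i+\sum_{j}J_{ij}\,G(\theta_i,\theta_j),\qquad J_{ij}=\frac{s_{\sigma'}K_{\sigma\sigma'}+X_{ij}}{N},\tag{1}$$

for $i\in\sigma$ and $j\in\sigma'$, with $s_E=1$ and $s_I=-1$. The $\xi_i$ are independent white noises with $\langle\xi_i(t)\xi_i(t')\rangle=2D\delta(t-t')$. The pairs $(\omega_i,\theta_i(0))$ are independent, with an arbitrary fixed law in each population. The weights, the noises and these pairs are mutually independent.

The interaction is

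$$G(\theta,\varphi)=A(\varphi)+B(\varphi)e^{-i\theta}+B(\varphi)^*e^{i\theta}\ \ge 0,\tag{2}$$

with $A$ real and $A,B$ smooth and periodic. Nonnegativity means $A\ge2|B|$. Both models of Ref. [1] have this form:

$$G_{\rm KM}=1-a\cos(\theta-\varphi),\qquad G_{\rm W}=(1-\cos\theta)P(\varphi).\tag{3}$$

The first is the EI-KM. Here $a=(1+r)/2$ lies in $(0,1)$ for pulses of finite width and equals $1$ for Dirac pulses. The second is the pulse-coupled Winfree network, with a smooth pulse $P\ge0$.

The $X_{ij}$ are independent, with a fixed law for each pair $(\sigma,\sigma')$. We assume that outside some interval $[-x_0,x_0]$ this law has an even density $p$, and that

$$\lim_{x\to\infty}x^2p(x)=\Gamma_{\sigma\sigma'}/\pi\ge0,\qquad \mathbb E\big[X;\,|X|\le x_0\big]=0.\tag{4}$$

The basic example is the Lorentzian of half-width $\Gamma_{\sigma\sigma'}$.

This disorder does not disappear as $N\to\infty$. The number of inputs with $|J_{ij}|>x$ becomes Poisson with mean $2(\Gamma_{\sigma E}+\Gamma_{\sigma I})/(\pi x)$. Each oscillator thus feels its own field, in which a few partners have an influence of order one.

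***Complex couplings:*** Extend every smooth function on the circle harmonically to the unit disc, so that $e^{il\theta}$ becomes $z^l$ for $l\ge0$. Define

$$V(z;A,B)=i\,(Az+B+B^*z^2),\qquad \kappa_{\sigma\sigma'}=s_{\sigma'}K_{\sigma\sigma'}+i\Gamma_{\sigma\sigma'}.\tag{5}$$

On the circle, $\dot z=V$ is the equation $\dot\theta=G$. The limit of Eq. (1) is described by one process per population,

$$\dot z_\sigma=i(\omega+\xi)z_\sigma+\sum_{\sigma'}\kappa_{\sigma\sigma'}V(z_\sigma;A_{\sigma'},B_{\sigma'}),\qquad A_\sigma=\mathbb E A(z_\sigma),\quad B_\sigma=\mathbb E B(z_\sigma).\tag{6}$$

Here $z_\sigma(0)=e^{i\theta(0)}$, the pair $(\omega,\theta(0))$ has the law of population $\sigma$, and the noise is read in the Stratonovich sense.

**Theorem 1.** *Assume Eqs. (2) and (4). Suppose that either* (a) *$D>0$, or* (b) *$D\ge0$ and $G>0$ everywhere. Then Eq. (6) has a unique solution in the closed unit disc. For every $t\ge0$ and every smooth $f$,*

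$$\frac1N\sum_{j\in\sigma}f(\theta_j(t))\longrightarrow\mathbb E f(z_\sigma(t))\quad\text{in probability as }N\to\infty.\tag{7}$$

The proof is in the Supplemental Material. Case (a) contains both models in Eq. (3), at any coupling strength. Case (b) contains the noise-free EI-KM with $a<1$.

The mechanism is the following. Since $G\ge0$, giving any synapse a positive imaginary part pushes $z=e^{i\theta}$ into the disc. For prescribed inputs, $z(t)$ is therefore a bounded holomorphic function of each weight, and a Lorentzian average evaluates it at a pole, as in Lloyd's model [16].

The difficulty is that the inputs are not prescribed. They depend on the weights being averaged. Moreover, $\sum_j|J_{ij}|$ grows like $\ln N$ and the largest weights are of order $N$, so the usual Lipschitz estimates fail.

By Itô's formula, the moments $m_l=\mathbb E[z_\sigma^l\,|\,\omega]$, $l\ge1$, satisfy

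$$\dot m_l=(il\omega-l^2D)m_l+il\sum_{\sigma'}\kappa_{\sigma\sigma'}\big(A_{\sigma'}m_l+B_{\sigma'}m_{l-1}+B_{\sigma'}^*m_{l+1}\big).\tag{8}$$

For $G_{\rm KM}$ and $\Gamma_{\sigma\sigma'}=0$ these are the Fourier-mode equations of Ref. [1], up to conjugation. Random synapses only make the couplings complex.

**Corollary.** *Let $D=0$ and $G>0$. Let the frequencies be Lorentzian, with centers $\bar\omega_\sigma$ and half-width $\gamma\ge0$. Let the initial phases be independent of the frequencies and follow Poisson kernels with order parameters $Z_\sigma(0)$. Then the limiting phase distributions are Poisson kernels at all times, and*

$$\dot Z_\sigma=(i\bar\omega_\sigma-\gamma)Z_\sigma+\sum_{\sigma'}\kappa_{\sigma\sigma'}V\big(Z_\sigma;A(Z_{\sigma'}),B(Z_{\sigma'})\big).\tag{9}$$

*If only $G\ge0$, Eq. (9) describes the limit $N\to\infty$ followed by $D\to0$.*

*Proof.* With $A_\sigma(t)$ and $B_\sigma(t)$ fixed, $z_\sigma(t)$ is bounded and holomorphic for $\operatorname{Im}\omega\ge0$ and $|z_\sigma(0)|\le1$ (Supplemental Material, Section I.A). Two Poisson integrals give $\mathbb Ef(z_\sigma)=f(Z_\sigma)$, where $Z_\sigma$ is the solution with frequency $\bar\omega_\sigma+i\gamma$ and initial value $Z_\sigma(0)$. The last claim follows from Gronwall's inequality, since $z_\sigma$ is Lipschitz in the integrated noise path. ∎

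***Analysis of the disordered EI-KM:*** For $G_{\rm KM}$, Eq. (9) reads

$$\dot Z_\sigma=(i\bar\omega_\sigma-\gamma)Z_\sigma+i\sum_{\sigma'}\kappa_{\sigma\sigma'}\Big[Z_\sigma-\frac a2\big(Z_{\sigma'}+Z_{\sigma'}^*Z_\sigma^2\big)\Big].\tag{10}$$

The sign condition cannot simply be dropped. For $a>1$, $\gamma=0$ and a common initial phase, any disorder in Eq. (10) would drive an order parameter out of the disc.

Following Ref. [1], take cross-couplings $K>0$ and self-couplings $\epsilon K$ with $\epsilon\ge0$. Give the corresponding synapses widths $\Gamma>0$ and $\epsilon\Gamma$. Write $Z_\sigma=R_\sigma e^{i\Psi_\sigma}$, $\Phi=\Psi_E-\Psi_I$ and $\Delta\omega=\bar\omega_E-\bar\omega_I$. With $\bar\sigma$ denoting the other population,

$$\dot R_\sigma=-d(R_\sigma^2)R_\sigma+\frac a2R_{\bar\sigma}\big[\Gamma(1+R_\sigma^2)\cos\Phi+K(1-R_\sigma^2)\sin\Phi\big],\tag{11}$$

$$\dot\Phi=\Delta\omega-2K+\sum_\sigma\Big\{\epsilon K\Big[1-\frac a2(1+R_\sigma^2)\Big]+\frac{aR_{\bar\sigma}}{2R_\sigma}\big[K(1+R_\sigma^2)\cos\Phi-\Gamma(1-R_\sigma^2)\sin\Phi\big]\Big\},\tag{12}$$

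where $d(x)=\gamma+\Gamma+\epsilon\Gamma[1-a(1+x)/2]$. Synaptic disorder is therefore not equivalent to extra frequency heterogeneity: it adds damping, but also an attractive coupling. We call a fixed point of Eqs. (11) and (12) with $0<R_E,R_I\le1$ a *rhythm*.

**Theorem 2.** *Let $0<a<1$, and consider Eq. (10) in the closed unit discs with these symmetric couplings. If*

$$a\sqrt{K^2+\Gamma^2}>2\gamma+\big[2+(2-a)\epsilon\big]\Gamma,\tag{13}$$

*there is an asymptotically stable rhythm for an open interval of $\Delta\omega$. Otherwise every solution tends to incoherence, for every $\Delta\omega$. In every rhythm excitation precedes inhibition, $0<\Phi<\pi$.*

*Proof.* The function

$$g(x)=\frac a2\sqrt{\Gamma^2(1+x)^2+K^2(1-x)^2}-d(x)$$

is convex, and $g(1)=-\gamma-(1-a)(1+\epsilon)\Gamma<0$. Equation (13) says that $g(0)>0$. If it fails, then $g<0$ on $(0,1]$. By Eq. (11), $R=\max_\sigma R_\sigma$ satisfies $\dot R\le g(R^2)R$ almost everywhere, so $R\to0$.

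If Eq. (13) holds, $g$ has a root $x_*\in(0,1)$ with $g'(x_*)<0$. Set $R_E=R_I=\sqrt{x_*}$. Let $\Phi_*\in(0,\pi/2)$ maximize the bracket in Eq. (11), and choose $\Delta\omega$ so that $\dot\Phi=0$. This is a rhythm.

In the plane $R_E=R_I$ its Jacobian is triangular, because $\partial_\Phi\dot R=0$. The eigenvalues there are $2x_*g'(x_*)$ and $-a[K(1+x_*)\sin\Phi_*+\Gamma(1-x_*)\cos\Phi_*]$. The transverse eigenvalue is $2x_*g'(x_*)-2d(x_*)$. All three are negative, so the rhythm is stable and persists for nearby $\Delta\omega$.

Finally, in any rhythm apply Eq. (11) to the population with the larger amplitude. Since $d\ge\Gamma>a\Gamma$, the damping exceeds the cosine term, and hence $\sin\Phi>0$. ∎

As $\Gamma\to0$ and $a\to1$, Eq. (13) becomes the threshold $K>2\gamma$ of Ref. [1]. With disorder there is a second obstacle, which increasing $K$ at fixed $\Gamma/K$ cannot remove. A rhythm requires

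$$\frac\Gamma K<\frac{a}{\sqrt{[2+(2-a)\epsilon]^2-a^2}}\ \xrightarrow[a\to1]{}\ \frac1{\sqrt{(1+\epsilon)(3+\epsilon)}}.\tag{14}$$

***Conclusions:*** For Type 1 networks satisfying Eqs. (2) and (4), with noise or a strictly positive interaction, we have found the following. (i) The limiting phase distributions obey closed equations with no memory. (ii) The disorder enters only through its tail coefficients, as imaginary parts of the couplings. (iii) Without noise, and for Lorentzian frequencies, the OA manifold remains invariant. (iv) On that manifold, the symmetric EI-KM can sustain a rhythm exactly under condition (13), and in every rhythm excitation precedes inhibition.

Theorem 1 concerns equal-time statistics at finite times. It does not treat reciprocal weights, or noise-free networks whose interaction has zeros. The tails must be symmetric, so some synapses have the sign opposite to that of their population. Equation (4) allows their fraction to be arbitrarily small, but not zero, when $\Gamma_{\sigma\sigma'}>0$.

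---

# Supplemental Material

We prove Theorem 1 on an arbitrary interval $[0,T)$. After rescaling $G$ and the weights, we may assume that $0\le G\le1$ and that $G$ is 1-Lipschitz in each argument. Then $2|B|\le A\le1$. Test functions $f$ are real and smooth. Constants $C,c$ depend only on $T$, $f$ and the model, unless indicated otherwise.

Write $J_{ij}=k_{ij}+w_{ij}$ with $w_{ij}=X_{ij}/N$, and $W_i(t)=\omega_it+\int_0^t\xi_i$. The *private data* of oscillator $i$ are its row $(w_{ij})_j$, the path $W_i$ and the phase $\theta_i(0)$. They are independent for different $i$, and identically distributed within a population. A *fresh* oscillator has an independent copy of these data, and for it we omit the index $i$.

By Eq. (4), for all $x>0$, for fixed $\delta>0$ and for large $N$,

$$\mathbb P(|w|>x)\le\frac C{Nx},\qquad\mathbb E[w;|w|\le\delta]=0,\qquad\mathbb E[w^2;|w|\le\delta]\le\frac{C\delta}N.\tag{S1}$$

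## I. ONE OSCILLATOR WITH PRESCRIBED INPUTS

### A. The invariant disc

The substitution $z=e^{iW}\tilde z$ removes the term $i(\omega+\xi)z$ and multiplies $B$ by $e^{-iW}$. All equations below are understood pathwise in this way. A direct computation gives

$$z^*V(z;A,B)=(1-|z|^2)\operatorname{Im}(B^*z)+i\big[A|z|^2+(1+|z|^2)\operatorname{Re}(B^*z)\big].$$

Let $q=1-|z|^2\ge0$ and $\operatorname{Im}\kappa\ge0$. A term $\kappa V(z;A,B)$ in $\dot z$ then contributes to $\dot q$ at least

$$2\operatorname{Im}\kappa\,(A-2|B|)-2\big(|B|\,|\operatorname{Re}\kappa|+A\operatorname{Im}\kappa\big)q.\tag{S2}$$

Hence a sum of such terms preserves the open disc, provided that $A\ge2|B|$ in every term with nonreal $\kappa$. By continuity it also preserves the closed disc. The solution is then a bounded holomorphic function of its initial value and of the coefficients $\kappa$ in the closed upper half-plane. The frequency is such a coefficient, since $i\omega z=\omega V(z;1,0)$.

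A *field* is a measurable function $U(t)=(A_\sigma(t),B_\sigma(t))_\sigma$ with $2|B_\sigma|\le A_\sigma\le1$. Let $z_\sigma^U$ solve the first equation in (6) with this field. Gronwall's inequality gives

$$|z_\sigma^U(t)-z_\sigma^{U'}(t)|\le C\int_0^t|U-U'|.\tag{S3}$$

The harmonic extensions of $A$ and $B$ are Lipschitz and satisfy $2|B|\le A\le1$. Picard iteration in $U$ therefore yields a unique solution of Eq. (6). We denote its field by $U^\infty$.

### B. Averaging over a row

Let $c_j(t)$ be arbitrary measurable paths, at most $N$ from each population. Their field $U^c$ has components $N^{-1}\sum_{j\in\sigma}A(c_j)$ and $N^{-1}\sum_{j\in\sigma}B(c_j)$. For a threshold $\delta(t)\ge0$, set

$$F(\theta,t)=\sum_j\big[k_j+w_j\mathbf 1_{|w_j|>\delta(t)}\big]G(\theta,c_j(t)).\tag{S4}$$

Let $\phi$ be a fresh oscillator of population $\sigma$ obeying $d\phi=dW+F(\phi,t)\,dt$.

**Lemma 1.** *Let $\bar\delta$ be small. Let $\delta(t)$ be identically zero, or a fixed step function with values in $(0,\bar\delta]$. Uniformly in the paths and in $t<T$,*

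$$\big|\mathbb Ef(\phi(t))-\mathbb Ef(z_\sigma^{U^c}(t))\big|\le C\,[\ln(1/\bar\delta)]^{-1/2}+o(1)\qquad(N\to\infty).$$

*Proof.* We first compare $\phi$ with the solution $\phi'$ for the constant threshold $\bar\delta$. By Eqs. (2) and (S1), the supremum over $\theta$ of the difference between the two drifts has expectation at most $C\sqrt{\bar\delta}$.

The drift of $\phi'$ has Lipschitz constant at most $C+2|\sum_jw_j\mathbf 1_{|w_j|>\bar\delta}B(c_j)|$. For $M\ge1$, exclude the event $\max_j|w_j|>M$, which has probability at most $C/M$. On the rest, this Lipschitz constant has expectation at most $C\sqrt M$. Its time integral therefore exceeds $M$ with probability at most $C/\sqrt M$. Gronwall's inequality gives

$$\mathbb E\min\big(1,\sup_t|\phi-\phi'|\big)\le C/\sqrt M+Ce^M\sqrt{\bar\delta}.$$

We take $M=\frac14\ln(1/\bar\delta)$.

Next, by Eq. (4), the law of $w_j\mathbf 1_{|w_j|>\bar\delta}$ is within $o(1/N)$ in total variation of its counterpart for a Lorentzian of half-width $\Gamma_{\sigma\sigma'}/N$. We may thus replace the whole row by a Lorentzian row, at cost $o(1)$. The first step then lets us remove the threshold.

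For the untruncated Lorentzian row, $z=e^{i\phi}$ is driven by $\sum_j(k_j+w_j)V(z;A(c_j),B(c_j))$. By Section I.A, $z(t)^l$ is bounded and holomorphic in each $w_j$ in the upper half-plane. Poisson's formula, applied to one weight at a time, replaces $w_j$ by $i\Gamma_{\sigma\sigma'}/N$. The result is $z_\sigma^{U^c}(t)^l$. Expanding $f$ in a Fourier series finishes the proof. ∎

### C. Reduction to approximate self-consistency

Let $U^N$ be the field of the true paths $\theta_j$. It suffices to show that, for every $t$, $\sigma$ and $f$,

$$\frac1N\sum_{j\in\sigma}f(\theta_j(t))-\mathbb Ef(z_\sigma^{U^N}(t))\longrightarrow0\quad\text{in probability}.\tag{S5}$$

Here the expectation is over fresh data, with $U^N$ frozen. Indeed, apply Eq. (S5) to $A$, $\operatorname{Re}B$ and $\operatorname{Im}B$, and use Eq. (S3). This gives

$$\mathbb E|U^N(t)-U^\infty(t)|\le\varepsilon_N(t)+C\int_0^t\mathbb E|U^N-U^\infty|,$$

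where $\varepsilon_N$ is bounded and tends to zero pointwise. Hence $U^N\to U^\infty$, and Eqs. (S5) and (S3) imply Eq. (7).

## II. NETWORKS WITH NOISE

Let $D>0$. We use Girsanov's formula, as in Ref. [13], to show that the outputs of two oscillators can be deleted without a detectable effect.

Fix oscillators $1,2\in\sigma$. Let $\mathcal P$ be the joint law of all paths, all frequencies, and all weights outside columns 1 and 2. Let $\mathcal Q$ be the corresponding law when $J_{j1}=J_{j2}=0$ for all $j$. We claim that $\|\mathcal P-\mathcal Q\|_{\rm TV}\to0$.

Condition the two columns on having all entries at most $M$ in modulus. This changes $\mathcal P$ by at most $C/M$ and keeps the entries independent. The conditioned law has density

$$\mathcal L=\mathbb E_J\exp\sum_j\Big(\int_0^Tu_j\,db_j-\frac12\int_0^Tu_j^2\,dt\Big),\qquad u_j=\frac{J_{j1}G(\theta_j,\theta_1)+J_{j2}G(\theta_j,\theta_2)}{\sqrt{2D}},$$

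with respect to $\mathcal Q$. The $b_j$ are the standard Brownian motions driving the network under $\mathcal Q$.

Let $y_j=|J_{j1}|+|J_{j2}|$, and let primes denote an independent copy of the columns. The product of the exponentials for $u$ and $u'$ equals the exponential martingale for $u+u'$ times $\exp\sum_j\int u_ju_j'$. By Eq. (S1), $\mathbb Ey_j\le C_M\ln N/N$. Therefore

$$\mathbb E_{\mathcal Q}\mathcal L^2\le\prod_j\mathbb E\,e^{Ty_jy_j'/2D}\le\Big(1+C_M\frac{\ln^2N}{N^2}\Big)^{2N}\longrightarrow1.$$

Since $\mathbb E_{\mathcal Q}\mathcal L=1$, we get $\mathcal L\to1$ in $L^1$. Letting $M\to\infty$ proves the claim.

Under $\mathcal Q$, and given all the other paths, oscillators 1 and 2 are independent fresh oscillators with prescribed inputs. The field of these inputs differs from $U^N$ by $O(1/N)$. Put $\bar f=\mathbb Ef(z_\sigma^{U^N}(t))$. Lemma 1, with zero threshold and arbitrarily small $\bar\delta$, gives

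$$\mathbb E\big[(f(\theta_1(t))-\bar f)(f(\theta_2(t))-\bar f)\big]\longrightarrow0$$

under $\mathcal Q$, and hence under $\mathcal P$. By exchangeability, this expectation differs by $O(1/N)$ from the mean square of the left side of Eq. (S5). This proves case (a).

## III. NETWORKS WITH A STRICTLY POSITIVE INTERACTION

Let $G\ge g_0>0$ and $D\ge0$. Girsanov's formula is no longer available. Instead, each oscillator will report an interval containing its phase, computed from its private data and from earlier reports.

The reports take finitely many values, so a counting argument in the style of the method of types [17] shows that they self-average. A spectral averaging estimate of Wegner type [18] limits the growth of the intervals. The remaining logarithmic loss is absorbed by changing scales over short time windows, following an idea of Yudovich [19].

### A. Scales and weak synapses

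Split $[0,T)$ into $m$ equal half-open windows $I_1,\dots,I_m$. The integer $m$ is fixed in Section III.E. Let $\eta_m$ be a small power of two, and set

$$\eta_k=\eta_{k+1}^2,\qquad\delta_k=\eta_k^8,\qquad\eta(t)=\eta_k,\quad\delta(t)=\delta_k\quad(t\in I_k).$$

We let $N\to\infty$ first and $\eta_m\to0$ afterwards. The input from weak synapses is

$$\zeta_i(t)=\sum_jw_{ij}\mathbf 1_{|w_{ij}|\le\delta(t)}G(\theta_i(t),\theta_j(t)).$$

Let $S_k$ be the set of $i$ such that $\int_0^{k'T/m}|\zeta_i|>\eta_{k'}$ for some $k'\le k$.

**Lemma 2.** *With probability tending to one, $|S_k|\le Cm\eta_k^3N$ for all $k$.*

*Proof.* Fix $\delta=\delta_k$ and sign vectors $u,v$. By Eq. (S1), the sum $\sum_{ij}u_iv_jw_{ij}\mathbf 1_{|w_{ij}|\le\delta}$ has independent centered terms bounded by $\delta$, and variance at most $C\delta N$. By Bernstein's inequality it exceeds $C'\sqrt\delta N$ with probability at most $e^{-4N}$, if $C'$ is large. There are $2^{4N}$ pairs $(u,v)$. So, with probability tending to one,

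$$\sum_i\Big|\sum_jw_{ij}\mathbf 1_{|w_{ij}|\le\delta}\,v_j\Big|\le C\sqrt\delta\,N\qquad\text{for all complex }|v_j|\le1.$$

Taking $v_j=A(\theta_j)$ and $v_j=B(\theta_j)$ gives $\sum_i|\zeta_i(t)|\le C\eta(t)^4N$. Markov's inequality completes the proof. ∎

Call a sequence of sets $S_1,\dots,S_k$ *admissible* if it obeys these bounds. For small $\eta_m$, every admissible sequence has $|S_k|\le\eta_kN$, and there are at most $e^{\eta_k^2N}$ such sequences.

### B. Reports

Let $h$ divide $T/m$, and put $t_n=nh$. A *report* is a pair $(c,\rho)$, with $c$ in a fixed finite $\eta_1$-net of the circle and $\rho\in\eta_1\mathbb Z\cap[0,4]$. A *table* contains a report $(c_{j,n},\rho_{j,n})$ for each oscillator and each step.

Given a table and sets $S_k$, define for $t\in[t_n,t_{n+1})\subset I_k$

$$c_j(t)=c_{j,n},\qquad\varrho_j(t)=\eta_k+\begin{cases}\rho_{j,n},&j\notin S_k,\\4,&j\in S_k,\end{cases}\qquad\bar\varrho(t)=\frac1N\sum_j\varrho_j(t).$$

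The following rule turns private data into new reports. Let $L_j$ be the smallest power of two not less than $|w_j|$, with $L_j=0$ if $w_j=0$. Note that $|w_j|>\delta_k$ exactly when $L_j>\delta_k$. With $F$ from Eq. (S4), let

$$e(t)=\sum_j\big[|k_j|+L_j\mathbf 1_{L_j>\delta(t)}\big]\varrho_j(t),\qquad d\phi_u=dW+\big[F(\phi_u,t)+u\,e(t)\big]dt,$$

for $u\in[-1,1]$, with $\phi_u(0)=\theta(0)$. Set $\Delta(t)=\phi_1(t)-\phi_{-1}(t)\ge0$ and

$$v_n=\sup_{t_n\le t\le t_{n+1}}|W(t)-W(t_n)|+h\sum_j\big[|k_j|+L_j\mathbf 1_{L_j>\delta_1}\big].$$

At step $n$ the rule reports a net point nearest to $\phi_0(t_n)$, together with the radius $\min\{4,\Delta(t_n)+v_n+2\eta(t_n)\}$ rounded up to $\eta_1\mathbb Z$. By Eq. (S1) we can fix $h$, independently of $N$, so small that $\mathbb E\min(4,v_n)\le\eta_1$.

A table is *consistent* if the rule, applied to each oscillator's private data, returns that oscillator's own entries. Step $n$ uses only earlier entries. Hence, for given sets $S_k$, exactly one table is consistent. Its first $k$ windows involve only $S_1,\dots,S_k$.

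**Lemma 3.** *For the sets of Section III.A and their consistent table, $\operatorname{dist}(\theta_i(t),c_i(t))\le\varrho_i(t)-\eta(t)$ for all $i$ and $t$.*

*Proof.* We use induction on $n$. Let $t\in[t_n,t_{n+1})\subset I_k$. The claim is trivial for $i\in S_k$, so let $i\notin S_k$. Then $\beta(s)=\int_0^s\zeta_i$ satisfies $|\beta(s)|\le\eta(s)$ for $s\le t$.

The process $\psi=\theta_i-\beta$ obeys

$$d\psi=dW+\sum_j\big[k_j+w_j\mathbf 1_{L_j>\delta(s)}\big]G(\psi+\beta,\theta_j)\,ds.$$

For $s<t_n$, the induction hypothesis shows that this drift differs from $F(\psi,s)$ by at most $e(s)$. Scalar comparison gives $\phi_{-1}\le\psi\le\phi_1$ up to time $t_n$, so $|\psi(t_n)-\phi_0(t_n)|\le\Delta(t_n)$. Moreover $|\psi(t)-\psi(t_n)|\le v_n$. Adding $|\beta(t)|$ and the rounding error of the center proves the claim. ∎

### C. Self-averaging of consistent tables

Restrict tables to the first $k$ windows. The entries of oscillator $i$ then form a word $\alpha_i$ in a finite set $\mathcal A$ independent of $N$. For a fixed table and fixed sets, let $\mu_\sigma$ be the empirical law of the words of population $\sigma$. Let $\nu_\sigma$ be the law of the word that the rule produces for a fresh oscillator of that population.

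**Lemma 4.** *With probability tending to one, the following holds for every $k$ and every admissible sequence $S_1,\dots,S_k$: the consistent table satisfies $\|\mu_\sigma-\nu_\sigma\|_{\rm TV}\le\eta_k$ for both populations.*

*Proof.* Fix the sets and a deterministic table. Since private data are independent, this table is consistent with probability

$$\prod_\sigma\prod_{i\in\sigma}\nu_\sigma(\alpha_i)=\exp\Big[-N\sum_\sigma H(\mu_\sigma|\nu_\sigma)\Big]\prod_\sigma\prod_{i\in\sigma}\mu_\sigma(\alpha_i),$$

where $H$ is the relative entropy. If the table violates the bound, Pinsker's inequality makes the exponential at most $e^{-2\eta_k^2N}$.

The last product sums to at most one over all tables with given $(\mu_E,\mu_I)$, and there are at most $(N+1)^{2|\mathcal A|}$ such pairs. Summing also over admissible sequences bounds the failure probability by $(N+1)^{2|\mathcal A|}e^{-\eta_k^2N}\to0$. ∎

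### D. Sensitivity of a fresh oscillator

**Lemma 5.** *There is a constant $C_0$, independent of $m$, $\eta_m$ and $h$, such that for large $N$, every table, all sets $S_k$ and $t\in I_k$,*

$$\mathbb E\min(1,\Delta(t))\le C_0\eta_k+C_0\int_0^t\ln\frac1{\eta(s)}\;\bar\varrho(s)\,ds.$$

*Proof.* We have

$$\Delta(t)=\int_{-1}^1du\int_0^tY_u(t,s)\,e(s)\,ds,\qquad Y_u(t,s)=\exp\int_s^t\partial_\theta F(\phi_u(s'),s')\,ds'.\tag{S6}$$

With probability $1-o(1)$, no weight from a population with $\Gamma_{\sigma\sigma'}=0$ exceeds $\delta_1$. If both tail coefficients vanish, then on this event $Y_u\le C$ and $e\le C\bar\varrho$, and we are done.

Otherwise let $L_*=\max_jL_j$. For dyadic $x\ge\delta_1$ and large $N$, Eq. (4) gives

$$\mathbb P(L_*\le x)\le e^{-c/x},\tag{S7}$$

and this remains true if two indices are omitted. Let $\mathcal E$ be the event that $\delta_k<L_*\le1/\eta_k$ and that no weight with zero tail coefficient exceeds $\delta_1$. Then $\mathbb P(\mathcal E^c)\le C\eta_k$.

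*Step 1: conditioning.* Condition on $W$, $\theta(0)$ and all the $L_j$, within $\mathcal E$. This fixes the function $e$. The weights remain independent, and those with $L_j>\delta_1$ are symmetric.

Choose an index $*$ attaining $L_*$, and write $w=w_*$. This weight is present in $F$ at all times up to $t$. By Eq. (4) its conditional density is at most $C/L_*$ on $[-L_*,L_*]$. That density is therefore at most $C$ times the Lorentzian density of half-width $L_*$.

Now fix the other weights. Apart from the rotation by $W$, the variable $z=e^{i\phi_u}$ obeys

$$\dot z=V(z;A_0,B_0)+w\,V\big(z;A(c_*),B(c_*)\big),$$

where $A_0$ is real and $B_0=\sum_jk_jB(c_j)+\sum_{j\ne*}w_j\mathbf 1_{L_j>\delta}B(c_j)$.

*Step 2: averaging over the strongest synapse.* For real $w$, the flow from time $s$ to time $t$ is a Möbius automorphism of the disc [20], and $Y_u$ is the modulus of its derivative at $z(s)$. Let $1/y$ be the point that it sends to infinity. Then

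$$Y_u(t,s)=\operatorname{Re}\frac{1+y\,z(s)}{1-y\,z(s)}.$$

In the reversed time $t-s$, the point $y$ starts at $0$ and obeys the same equation as $z$, with $B_0$ and $B(c_*)$ conjugated. By Section I.A, both $y$ and $z(s)$ extend holomorphically to $\operatorname{Im}w\ge0$, with $|y|<1$ and $|z(s)|\le1$.

Thus $Y_u$ is the boundary value of a positive harmonic function of $w$. Its Lorentzian average is at most the value of that function at $w=iL_*$. This value is at most $4/q$, where $q=1-|y|^2$ is evaluated at $w=iL_*$.

By Eq. (S2), in reversed time,

$$q'\ge2g_0L_*-2(|B_0|+L_*)\,q,\qquad q(0)=1.$$

Put $\Lambda=1+(\sum_jL_j^2)^{1/2}$ and $I=[s,\min(t,s+1/\Lambda)]$. Integrate the inequality over $I$, using $q(0)=1$ if $t-s<1/\Lambda$. The result is

$$q\ge g_0\frac{L_*}\Lambda\exp\Big(-2-2\int_I|B_0|\Big).$$

At each time, $B_0$ is a bounded term plus a sum of independent symmetric terms bounded by the $L_j$. Hoeffding's inequality gives $\mathbb Ee^{2|B_0|/\Lambda}\le C$, and Jensen's inequality then gives $\mathbb E\exp(2\int_I|B_0|)\le C$. Consequently, on $\mathcal E$,

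$$\mathbb E\big[Y_u(t,s)\,\big|\,(L_j)_j\big]\le C\Lambda/L_*.\tag{S8}$$

*Step 3: averaging over the magnitudes.* Let $M_j=\max(\delta_k,\max_{l\ne j}L_l)$, and define $M_{jl}$ similarly with two indices omitted. On $\mathcal E$,

$$\frac\Lambda{L_*}\le\mathcal R_j:=1+\frac{1+(\sum_{l\ne j}L_l^2)^{1/2}}{M_j},$$

and $\mathcal R_j$ is independent of $L_j$. Summing Eq. (S7) over dyadic values shows that $\mathbb EM_j^{-1}$ and $\mathbb EM_{jl}^{-1}$ are at most $C$. By Eq. (S1),

$$\sum_{l\ne j}\mathbb E\frac{L_l^2}{M_j^2}\le\sum_{l\ne j}\mathbb E\min\Big(1,\frac{L_l^2}{M_{jl}^2}\Big)\le\frac CN\sum_{l\ne j}\mathbb EM_{jl}^{-1}\le C.$$

Hence $\mathbb E\mathcal R_j\le C$. Each dyadic value contributes at most $C/N$ to $\mathbb EL_j$. For $s\le t$ this gives

$$\mathbb E\big[L_j;\ \delta(s)<L_j\le1/\eta_k\big]\le\frac CN\ln\frac1{\eta(s)}.$$

Therefore $\mathbb E[\mathbf 1_{\mathcal E}(\Lambda/L_*)e(s)]\le C\ln(1/\eta(s))\,\bar\varrho(s)$. Together with Eqs. (S6) and (S8) and the bound on $\mathbb P(\mathcal E^c)$, this proves the lemma. ∎

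### E. End of the proof

Work on the events of Lemmas 2 and 4, with the sets of Section III.A and their consistent table. For $t\in I_k$, Lemma 4 bounds the average reported radius in each population by its expectation for a fresh oscillator, plus $4\eta_k$. Using Lemma 5, the choice of $h$ and $|S_k|\le\eta_kN$, we obtain

$$\bar\varrho(t)\le C_1\big[\eta_k+x(t)\big],\qquad x(t)=\int_0^t\ln\frac1{\eta(s)}\;\bar\varrho(s)\,ds,$$

where $C_1$ does not depend on $m$.

Fix $m\ge4C_1T$. By Gronwall's inequality, $\eta_k+x$ grows by a factor of at most $\eta_k^{-1/4}$ across $I_k$. If $x\le\eta_k$ at the start of this window, then throughout it

$$\eta_k+x\le2\eta_k^{3/4}\le\eta_k^{1/2}.$$

For $k<m$ the right side equals $\eta_{k+1}$. Since $x(0)=0$, induction gives $\bar\varrho\le C_1\sqrt{\eta_m}$ on all of $[0,T)$.

By Lemma 3, $|U^N-U^c|\le C\sqrt{\eta_m}$. Lemma 3, followed by Lemma 4 and the choice of $h$, also gives

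$$\frac1N\sum_{j\in\sigma}f(\theta_j(t))=\frac1N\sum_{j\in\sigma}f(c_j(t))+O(\sqrt{\eta_m})=\mathbb Ef(\phi_0(t))+O(\sqrt{\eta_m}),$$

where $\phi_0$ is a fresh oscillator driven by the frozen table. Lemma 1 is uniform in the paths, so it applies to this table with $\bar\delta=\delta_m$.

With Eq. (S3), it follows that the left side of Eq. (S5) is at most $C[\ln(1/\eta_m)]^{-1/2}+o(1)$ in modulus, with probability tending to one. Since $\eta_m$ is arbitrarily small, Eq. (S5) holds. This proves case (b), and with it Theorem 1. ∎
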